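\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\spo}{sp}
\DeclareMathOperator{\ns}{ns}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\veps}{\varepsilon}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Convergence of Residual Iterative Conditional Fitting in Recursive
  Linear Models with Correlated Errors}
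\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Residual Iterative Conditional Fitting (RICF) is a least squares
  algorithm for maximum likelihood estimation in bow-free recursive linear
  models. Its convergence theorem has three hypotheses: the model is
  everywhere identifiable, the empirical covariance matrix is positive
  definite, and the likelihood equations have finitely many solutions. In
  this paper, we remove the third, weaken the second to the sharp sample
  size, and prove that the first is necessary for every path diagram.
  Indeed, each bow-free model that is not everywhere identifiable admits an
  open set of data and starting values on which RICF diverges, although the
  maximum likelihood estimate exists and is unique. We thus characterize
  the diagrams and sample sizes for which RICF converges almost surely, and
  in these cases the convergence is geometric. We also show that, outside
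  this class, even the fitted covariance matrices may fail to converge.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A recursive linear model expresses each of a set of variables as a linear
function of earlier variables and a normal error. In the associated path
diagram, directed edges record which variables enter each equation, and
bi-directed edges record which errors may be correlated. If no two vertices
are joined by both kinds of edge, the diagram is a {\em bow-free acyclic
path diagram} (BAP).

\citet{der} proposed to fit BAP models by {\em Residual Iterative
Conditional Fitting} (RICF). The algorithm visits the vertices in turn and
increases the likelihood at each visit by a linear regression. It is used
in particular for scoring diagrams in structure learning \citep{nmeb,om},
where many models must be fitted without supervision. It is therefore of
interest to know for which diagrams it can be relied on to converge.

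\subsection{A Motivating Example}
\label{sec:example}

Let $G_4$ be the BAP with vertices $1,2,3,z$ and edges
\begin{equation}
  \label{eq:G4}
  1\to2\to3\to z,\qquad 1\leftrightarrow3,\qquad 1\leftrightarrow z,
  \qquad 2\leftrightarrow z.
\end{equation}
The parameters of the first three equations can be recovered from any
positive definite covariance matrix. As the errors $\veps_3$ and $\veps_z$
are uncorrelated, the coefficient in the last equation is
\[
  \beta_{z3}=\Cov(\veps_3,Y_z)/\Cov(\veps_3,Y_3).
\]
Hence almost every empirical covariance matrix can be fitted exactly, and
one might expect the null set on which the denominator vanishes to be
irrelevant for computation.

This set, however, acts as a wall. The likelihood is smooth across it as a
function of the covariance matrix, but the parameter $\beta_{z3}$ would have
to pass through infinity. We will see that for almost every data set there
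is an open set of starting values from which RICF runs into the wall. The
question arises whether this is an accident of a small diagram, and whether
further variables, which may act as instruments, can remove the obstacle
without making the model everywhere identifiable.

\subsection{Challenges in the Analysis of RICF}
\label{sec:challenges}

The convergence theorem of \citet[\S4.1]{der} states that, for a positive
definite empirical covariance matrix, accumulation points of RICF are local
maxima or saddle points of the likelihood. It gives convergence if, in
addition, the model is everywhere identifiable and the likelihood equations
have finitely many solutions. Related results for purely bi-directed graphs
appear in \citet{dr} and \citet{cdr}, and \citet{dfw} extend the algorithm
to cyclic diagrams. Several questions are left by this work.
\begin{enumerate}
\item The likelihood equations of an everywhere identifiable model can have
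  a continuum of solutions (Remark~\ref{rem:continuum}). The theorem does
  not give convergence then, and it gives no rate in any case.
\item \citet{dfkp} found the least sample size for which the likelihood is
  almost surely bounded. It can be far smaller than the number of
  variables, so that the empirical covariance matrix is singular.
\item \citet{dfs} characterized the diagrams with everywhere identifiable
  models, which are now called {\em arid} \citep{ser}. The other BAP models
  are still almost everywhere identifiable \citep{bp}, and RICF might
  converge almost surely for many of them.
\item \citet[\S\S4.1, 5.1]{der} met two divergent runs in their simulations
  and observed that the fitted covariance matrices converged in both. In
  general they guarantee only an accumulation point for these matrices.
\end{enumerate}
Further numerical experience with failures of RICF, mostly for diagrams
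with bows, is reported by \citet{om}.

\subsection{New Contribution}
\label{sec:contribution}

Our main result, Theorem~\ref{thm:main}, states that RICF converges for
almost all data and starting values {\em if and only if} the model is
everywhere identifiable and the sample size reaches the threshold of
\citet{dfkp}. Under these conditions it converges geometrically from every
starting value, for almost all data.

The sufficiency part (Theorem~\ref{thm:converge}) also gives convergence
for all data that satisfy a rank condition, with no assumption on the
likelihood equations. Its proof applies the \L ojasiewicz method of
\citet{ama}, whose use for block coordinate algorithms is well established
\citep{abs,xy}. The main work lies in the necessity part
(Theorem~\ref{thm:diverge}), for which we construct a wall as in
\S\ref{sec:example} in {\em every} BAP model that is not everywhere
identifiable. Diverging parameters are familiar from problems that have no
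optimum, such as low-rank tensor approximation \citep{dsl}. In our case the
optimum exists, is unique, and may fit the data exactly. Finally,
Theorem~\ref{thm:circle} answers question (iv): there is a BAP for which the
fitted covariance matrices can wind around a closed curve forever.

Sections~\ref{sec:models} and~\ref{sec:likelihood} collect properties of
the models and the algorithm. Section~\ref{sec:convergence} contains the
characterization, and Section~\ref{sec:covariance} treats the fitted
covariance matrices. Remaining questions are discussed in
Section~\ref{sec:discussion}. The three longest proofs are given in
Appendix~\ref{sec:proofs}.

\section{Normal Linear Models and Identifiability}
\label{sec:models}

\subsection{Path Diagrams}

Let $G$ be a BAP with vertex set $V=[p]=\{1,\dots,p\}$, numbered such that
$j\to i$ implies $j<i$. We write $\pa(i)=\{j: j\to i\}$ for the parents and
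$\spo(i)=\{j: j\leftrightarrow i\}$ for the spouses of $i$, and $G_A$ for
the subgraph induced by $A\subseteq V$. Let $\PP(V)$ be the cone of positive
definite $V\times V$ matrices.

The parameter space $\Theta(G)$ consists of the pairs $\theta=(B,\Omega)$ in
which $B=(\beta_{ij})$ has $\beta_{ij}=0$ unless $j\in\pa(i)$, and
$\Omega=(\omega_{ij})\in\PP(V)$ has $\omega_{ij}=0$ unless $j=i$ or
$j\in\spo(i)$. We regard it as an open subset of a Euclidean space. The
equations $Y=BY+\veps$ with $\veps\sim\mathcal N(0,\Omega)$ give $Y$ the
covariance matrix
\[
  \Sigma=\Phi_G(\theta)=(I-B)^{-1}\Omega(I-B)^{-t}.
\]
The model $\NN(G)$ comprises the centered normal distributions with
covariance matrix in $\PP(G)=\Phi_G(\Theta(G))$. It is {\em everywhere
identifiable} if the polynomial map $\Phi_G$ is injective.

\subsection{Regular Parameters}
\label{sec:regular}

We recall the stepwise inversion of $\Phi_G$ from \citet{bp} and
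\citet{dfs}. Let $\theta_{[i]}\in\Theta(G_{[i]})$ be formed by the leading
$i\times i$ submatrices of $B$ and $\Omega$. Split $[i-1]$ into
$Q_i=[i-1]\cap\spo(i)$ and $\ns(i)=[i-1]\setminus\spo(i)$, and define
\[
  M_i=\Cov(\veps_{\ns(i)},Y_{\pa(i)})
  =[(I-B)\Sigma]_{\ns(i),\pa(i)}=[\Omega(I-B)^{-t}]_{\ns(i),\pa(i)}.
\]
This matrix is a polynomial function of $\theta_{[i-1]}$.

\begin{definition}
  A parameter $\theta\in\Theta(G)$ is {\em regular} if all matrices $M_i$
  have full column rank at $\theta$.
\end{definition}

Since $G$ is bow-free, $\pa(i)\subseteq\ns(i)$. Thus $(0,I)$ is regular, and
the regular parameters form a dense open set.

\begin{theorem}[{\citealp[Lemma 2 and Theorem 2]{dfs}}]
  \label{thm:dfs}
  The following are equivalent.
  \begin{enumerate}
  \item The model $\NN(G)$ is everywhere identifiable.
  \item Every $\theta\in\Theta(G)$ is regular.
  \item There is no set $A$ of two or more vertices such that $G_A$ is
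    connected by its bi-directed edges and has a vertex that is reached from
    all others by directed paths in $G_A$.
  \end{enumerate}
\end{theorem}

Fix $i$. Let $\beta_i=B_{i,\pa(i)}^t$, let
$\xi=\Cov(\veps_{[i-1]},Y_i)=[(I-B)\Sigma]_{[i-1],i}$, and let $\tau$ be the
conditional variance of $Y_i$ given $Y_{[i-1]}$. The $i$-th equation yields
\begin{equation}
  \label{eq:step}
  \xi_{\ns(i)}=M_i\beta_i,\qquad
  \xi_{Q_i}=\Cov(\veps_{Q_i},Y_{\pa(i)})\beta_i+\Omega_{Q_i,i}.
\end{equation}
Hence $(\theta_{[i-1]},\beta_i,\xi_{Q_i},\tau)$ are analytic coordinates on
$\Theta(G_{[i]})$, in which $\beta_i$, $\xi_{Q_i}$ and $\tau>0$ vary freely.
The matrix $\Sigma_{[i],[i]}$ is determined by $(\theta_{[i-1]},\xi,\tau)$.
We may also write \eqref{eq:step} as
\begin{equation}
  \label{eq:X}
  \Sigma_{[i-1],i}=X_i\begin{pmatrix}\beta_i\\ \Omega_{Q_i,i}\end{pmatrix},
\end{equation}
where $X_i$ is polynomial in $\theta_{[i-1]}$ and has full column rank if
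and only if $M_i$ does.

\begin{lemma}
  \label{lem:inverse}
  \begin{enumerate}
  \item If $\theta_*$ is regular, then there is an analytic map $\Xi$ on a
    neighborhood of $\Phi_G(\theta_*)$ in $\PP(V)$ such that
    $\Xi(\Phi_G(\theta))=\theta$ for every $\theta\in\Theta(G)$ with
    $\Phi_G(\theta)$ in this neighborhood. In particular, $\Phi_G$ is an
    immersion at $\theta_*$.
  \item If $\NN(G)$ is everywhere identifiable, then compact subsets of
    $\PP(V)$ have compact preimages under $\Phi_G$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Given $\Sigma$, define the rows of $B$ recursively by
  $\beta_i=(M_i^tM_i)^{-1}M_i^t\xi_{\ns(i)}$, where $M_i$ and $\xi$ are read
  off from the first $i-1$ rows of $(I-B)\Sigma$. Take the free entries of
  $\Omega$ from $(I-B)\Sigma(I-B)^t$. The inverses exist at
  $\Phi_G(\theta_*)$ and hence nearby. If $\Sigma=\Phi_G(\theta)$, then
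  \eqref{eq:step} shows by induction that we recover $\theta$.

  (ii) Suppose that $\Phi_G(\theta^k)$ converges in $\PP(V)$ and, by
  induction, that $\theta^k_{[i-1]}$ converges in $\Theta(G_{[i-1]})$. The
  limit extends to an element of $\Theta(G)$, so $M_i$ has full column rank
  there. By \eqref{eq:step}, $\beta_i^k$ converges. The leading $i\times i$
  block of $\Omega^k=(I-B^k)\Phi_G(\theta^k)(I-B^k)^t$ then has a positive
  definite limit. Thus $\theta^k$ converges in $\Theta(G)$.
\end{proof}

\section{Likelihood Inference}
\label{sec:likelihood}

For a sample of size $N\ge1$ we use $Y$ also for the $V\times N$ data
matrix, and put $S=YY^t/N$. Up to a constant, the log-likelihood is $-N/2$
times
\[
  f(\theta)=f_S(\Phi_G(\theta)),\qquad
  f_S(\Sigma)=\log\det\Sigma+\tr(\Sigma^{-1}S).
\]
The likelihood equations are $\nabla f=0$, and a maximum likelihood estimate
(MLE) is a minimizer of $f$. If $S\in\PP(V)$, then $f_S$ has compact
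sublevel sets in $\PP(V)$, and its unique minimum, at $S$, is nondegenerate.

\subsection{The RICF Updates}

The update of vertex $i$ holds $B_{-i,V}$ and $\Omega_{-i,-i}$ fixed, where
$-i=V\setminus\{i\}$. It forms the residuals $\veps_{-i}=(I-B)_{-i,V}Y$ and
the pseudo-variables $Z=(\Omega_{-i,-i})^{-1}\veps_{-i}$. Let $D_i$ be the
matrix with rows $Y_{\pa(i)}$ and $Z_{\spo(i)}$, and put
\[
  x=(B_{i,\pa(i)},\Omega_{i,\spo(i)}),\qquad
  \nu=\omega_{ii}-\Omega_{i,-i}(\Omega_{-i,-i})^{-1}\Omega_{-i,i}.
\]
By \citet[\S4.1]{der}, as a function of the free quantities $x$ and $\nu>0$,
\begin{equation}
  \label{eq:section}
  f=\log\nu+\frac{\|Y_i-xD_i\|^2}{N\nu}+\text{constant}.
\end{equation}
The update minimizes \eqref{eq:section} by least squares. Should $D_i$ have
dependent rows, we allow any minimizer. A {\em cycle} updates every vertex
once, in an order that is fixed but, until Section~\ref{sec:covariance},
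arbitrary. We write $\theta^s=(B^s,\Omega^s)$ for the estimate after $s$
cycles and $\Sigma^s=\Phi_G(\theta^s)$.

\begin{lemma}
  \label{lem:update}
  Let $S$ be positive definite.
  \begin{enumerate}
  \item The estimates before and after an update are joined by a path in
    $\Theta(G)$ along which $f$ does not increase.
  \item Near a regular parameter, every $D_i$ has full row rank and every
    update is an analytic map.
  \item A regular accumulation point of $(\theta^s)$ is fixed by all updates
    and solves the likelihood equations.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) First move $x$ linearly to its new value, and then $\nu$.

  (ii) Suppose $\alpha^tY=\gamma^tZ$, with $\alpha$ supported on $\pa(i)$
  and $\gamma$ on $\spo(i)$. The vector $c=(I-B)^{-t}\alpha$ is supported on
  $[i-1]$, and $\alpha^tY=c^t\veps$. The rows of $\veps$ are linearly
  independent, so $\Omega_{-i,-i}c_{-i}=\gamma$. The rows $\ns(i)$ of this
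  equation read $M_i\alpha_{\pa(i)}=0$. Hence $\alpha=0$ and $\gamma=0$. The
  residual $Y_i-xD_i$ is never zero, since the rows of $D_i$ lie in the row
  span of $\veps_{-i}$ and $Y_i$ does not.

  (iii) Let $\theta_*$ be the accumulation point. The values of $f$,
  including those within cycles, decrease to $f(\theta_*)$. By continuity,
  the first update of a cycle does not lower $f$ when applied to $\theta_*$.
  Its minimizer being unique, it fixes $\theta_*$. The same argument now
  applies to the second update, and so on. Each free entry of $(B,\Omega)$
  varies in some update, so $\nabla f(\theta_*)=0$.
\end{proof}

\subsection{Districts and Sample Size}
\label{sec:districts}

A {\em district} of $G$ is a connected component $C$ of its bi-directed
part. Let $C^+$ be the union of $C$ and the parents of its vertices, and put
\[
  m(G)=\max_C|C^+|.
\]
This is the threshold of \citet{dfkp} for models with mean zero.

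Let $G^C$ be the BAP on $C^+$ whose edges are those edges of $G$ that have
an arrowhead in $C$. As $\Omega$ is block-diagonal over the districts, $f$
is a sum of one term for each district. The term for $C$ involves only
$B_{C,C^+}$, $\Omega_{C,C}$ and $S_{C^+,C^+}$. It differs from the function
$f$ for $G^C$ only by the separate terms $\log\omega_{kk}+s_{kk}/\omega_{kk}$,
$k\in C^+\setminus C$. Consequently, RICF for $G$ updates the parameters of
$C$ exactly as RICF for $G^C$ does with the data $Y_{C^+}$. Moreover, a set
$A$ as in Theorem~\ref{thm:dfs}(iii) lies in a single district. Thus
$\NN(G)$ is everywhere identifiable if and only if every $\NN(G^C)$ is.

\section{Convergence of Residual Iterative Conditional Fitting}
\label{sec:convergence}

\subsection{Sufficient Conditions}

We call convergence {\em geometric} if $\|\theta^s-\theta_*\|=O(r^s)$ for
some $r<1$.

\begin{theorem}
  \label{thm:converge}
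  Let $G$ be a BAP and let the starting value be arbitrary. Suppose that
  one of the following conditions holds.
  \begin{enumerate}
  \item The matrix $S$ is positive definite, and some accumulation point of
    $(\Sigma^s)$ is the image of a regular parameter.
  \item The model $\NN(G)$ is everywhere identifiable, and $S_{C^+,C^+}$ is
    positive definite for every district $C$.
  \end{enumerate}
  Then $\theta^s$ converges to a solution $\theta_*$ of the likelihood
  equations, $\sum_s\|\theta^{s+1}-\theta^s\|<\infty$, and
  $\|\theta^s-\theta_*\|=O(s^{-a})$ for some $a>0$. For data $Y$ outside a
  null set that does not depend on the starting value, the convergence is
  geometric.
\end{theorem}

\begin{proof}
  Under (ii), we may treat each $G^C$ separately and so assume that $S$ is
  positive definite. By Lemma~\ref{lem:inverse}(ii), the sequence
  $(\theta^s)$ then has an accumulation point, which is regular. It thus
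  suffices to consider (i).

  Let $\theta_*$ be the regular parameter in (i). It is an accumulation
  point of $(\theta^s)$ by Lemma~\ref{lem:inverse}(i), and
  Lemma~\ref{lem:update}(iii) applies to it. Put
  $e_s=f(\theta^s)-f(\theta_*)$, so that $e_s\downarrow0$. Let $\lambda_s$
  be the sum of the lengths of the updates leading from $\theta^s$ to
  $\theta^{s+1}$. If $\theta^s$ is close to $\theta_*$, then so are all
  estimates in this cycle. An update from $(x,\nu)$ to $(\hat x,\hat\nu)$
  lowers $f$ by
  \[
    \frac{\hat\nu}{\nu}-1-\log\frac{\hat\nu}{\nu}
    +\frac{\|(x-\hat x)D_i\|^2}{N\nu}.
  \]
  Near $\theta_*$, this is at least a constant times the squared length of
  the update, by Lemma~\ref{lem:update}(ii). Furthermore, $\nabla f$ is
  locally Lipschitz, and each of its coordinates vanishes after some update
  in the cycle. Finally, since $f$ is analytic, the inequality of
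  \citet{loj} gives $\kappa\in[1/2,1)$ such that $|f-f(\theta_*)|^\kappa$ is
  bounded by a multiple of $\|\nabla f\|$ near $\theta_*$. Hence there are
  positive constants such that, for $\theta^s$ in a small ball about
  $\theta_*$,
  \begin{equation}
    \label{eq:loj}
    e_s-e_{s+1}\ge c_1\lambda_s^2,\qquad
    e_s^\kappa\le c_2\|\nabla f(\theta^s)\|\le c_3\lambda_s.
  \end{equation}
  Concavity of $t^{1-\kappa}$ now yields
  $\lambda_s\le c_4(e_s^{1-\kappa}-e_{s+1}^{1-\kappa})$; if $e_s=0$, both
  sides vanish. Choose $s_0$ such that
  $\|\theta^{s_0}-\theta_*\|+c_4e_{s_0}^{1-\kappa}$ is less than the radius
  of the ball. By induction, the sequence stays in the ball from then on and
  has finite length. It therefore converges to $\theta_*$, with
  $\|\theta^s-\theta_*\|\le c_4e_s^{1-\kappa}$ for $s\ge s_0$.

  From \eqref{eq:loj} we also get $e_s-e_{s+1}\ge c_5e_s^{2\kappa}$. If
  $\kappa=1/2$, then $e_s$ decays geometrically. Otherwise,
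  $e_{s+1}^{1-2\kappa}-e_s^{1-2\kappa}\ge(2\kappa-1)c_5$ as long as
  $e_{s+1}>0$, so that $e_s=O(s^{-1/(2\kappa-1)})$.

  For the last claim, let $K(\theta)=\Phi_G(\theta)^{-1}$. The derivative of
  $\nabla f(\theta)$ with respect to $S$ maps $\Delta$ to the vector with
  entries $\tr(\Delta\,\partial K/\partial\theta_k)$. It is surjective at
  regular $\theta$, where $K$ is an immersion. By the parametric form of
  Sard's theorem, for almost every $S$ all regular critical points of $f$
  have nonsingular Hessian. At such points we may take $\kappa=1/2$. A null
  set of positive definite matrices $S$ corresponds to a null set of data,
  because the Wishart distribution has a density.
\end{proof}

\begin{remark}
  \label{rem:continuum}
  Step 2 in \S\ref{sec:proof-circle} exhibits a bi-directed graph on six
  vertices and a positive definite $S$ for which the likelihood has a closed
  curve of local maxima. Finiteness of the set of solutions is thus not
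  implied by the other hypotheses of \citet{der}.
\end{remark}

\subsection{Divergence in Models That Are Not Everywhere Identifiable}

The next definition isolates the feature of the example in
\S\ref{sec:example} that causes divergence.

\begin{definition}
  \label{def:wall}
  Let $O$ be an open ball about the origin in $\RR^d$, where
  $d=\dim\Theta(G)$, and let $h$ be one of the coordinates of $\RR^d$. A map
  $\psi:O\setminus\{h=0\}\to\Theta(G)$ is a {\em wall chart} if
  \begin{enumerate}
  \item its values are regular, and $h^k\psi$ extends analytically to $O$
    for some integer $k$;
  \item $\Phi_G\circ\psi$ extends to an injective analytic immersion
    $\sigma:O\to\PP(V)$;
  \item one of the path coefficients $\beta_{ij}$ of $\psi$ equals $1/h$.
  \end{enumerate}
\end{definition}

By (ii) and equality of dimensions, $\psi$ is a diffeomorphism onto an open
subset of $\Theta(G)$. The two halves of the ball give covariance matrices
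that fit together smoothly, while their parameters meet only at infinity.
The following result is proved in \S\ref{sec:proof-wall}.

\begin{proposition}
  \label{prop:wall}
  If the model of a BAP $G$ is not everywhere identifiable, then $G$ has a
  wall chart.
\end{proposition}

\begin{theorem}
  \label{thm:diverge}
  Let $G$ be a BAP whose model is not everywhere identifiable. Then there
  are an open set $\mathcal S\subseteq\PP(V)$ that meets $\PP(G)$ and a
  non-empty open set $\mathcal T\subseteq\Theta(G)$ such that the following
  holds for all $S\in\mathcal S$ and $\theta^0\in\mathcal T$.
  \begin{enumerate}
  \item The MLE exists and is unique.
  \item All regressions in RICF have full rank, and $\|B^s\|\to\infty$.
  \item Every neighborhood of an accumulation point of $(\Sigma^s)$ contains
    matrices in $\PP(G)$ whose likelihood exceeds the limit of the
    likelihoods of the $\Sigma^s$.
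  \end{enumerate}
\end{theorem}

\begin{proof}
  Take a wall chart. For $S=\sigma(0)$, the function $f_S\circ\sigma$ has a
  nondegenerate minimum at $0$. Hence there are closed balls
  $O_1\subset O_2\subset O$ about $0$ such that, for all $S$ in an open
  neighborhood $\mathcal S_0$ of $\sigma(0)$, the Hessian of
  $f_S\circ\sigma$ is positive definite on $O_2$ and
  \begin{equation}
    \label{eq:rim}
    \max_{O_1}f_S\circ\sigma<\min_{\partial O_2}f_S\circ\sigma.
  \end{equation}
  Then $f_S\circ\sigma$ has exactly one critical point $y(S)$ in $O_2$. This
  is its minimizer on $O_2$, and it depends continuously on $S$. Pick an
  interior point $y_0$ of $O_1$ with $h(y_0)<0$ and
  $S_0=\sigma(y_0)\in\mathcal S_0$. We have $S_0\in\PP(G)$ and $y(S_0)=y_0$.
  Let $\mathcal S\subseteq\mathcal S_0$ be a small open neighborhood of
  $S_0$ on which $h(y(S))<0$. Let $\mathcal T$ be the image under $\psi$ of
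  the interior of $O_1\cap\{h>0\}$.

  (i) As $S\to S_0$, the sets $\{\Sigma:f_S(\Sigma)\le f_S(S_0)\}$ shrink to
  the point $S_0$. If $\mathcal S$ is small enough, then by
  Lemma~\ref{lem:inverse}(i) every $\theta$ with $f(\theta)\le f(\psi(y_0))$
  lies in $\psi(O_2\cap\{h<0\})$. So $\psi(y(S))$ is the unique MLE.

  (ii) The set $W=\psi(O_2\cap\{h>0\})$ is closed in $\Theta(G)$ by
  Definition~\ref{def:wall}(iii). By \eqref{eq:rim}, its intersection with
  the sublevel set $\{f\le f(\theta^0)\}$ is also open in that sublevel set.
  Lemma~\ref{lem:update}(i) shows that RICF never leaves $W$. In particular,
  all estimates are regular and all regressions have full rank. An
  accumulation point of $(\theta^s)$ would lie in $W$, and by
  Lemma~\ref{lem:update}(iii) it would give a critical point of
  $f_S\circ\sigma$ in $O_2$ with $h>0$. There is none. Hence
  $h(\psi^{-1}(\theta^s))\to0$, and $\|B^s\|\to\infty$.

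  (iii) An accumulation point of $(\Sigma^s)$ equals $\sigma(y)$ for some
  $y\in O_2$ with $h(y)=0$. On the open segment from $y$ to $y(S)$ we have
  $h<0$ and, by strict convexity, $f_S\circ\sigma<f_S(\sigma(y))$.
\end{proof}

\begin{remark}
  If the data are drawn from a distribution with covariance matrix in
  $\mathcal S\cap\PP(G)$, then $S\in\mathcal S$ with probability tending to
  one as $N\to\infty$. The divergence therefore persists in large samples
  from a correctly specified model.
\end{remark}

\subsection{The Characterization}

\begin{theorem}
  \label{thm:main}
  For a BAP $G$ and a sample size $N$, the following are equivalent.
  \begin{enumerate}
  \item The model $\NN(G)$ is everywhere identifiable and $N\ge m(G)$.
  \item For almost every $Y\in\RR^{V\times N}$ and every starting value,
    RICF converges geometrically to a solution of the likelihood equations.
  \item For almost every $Y\in\RR^{V\times N}$, almost every starting value
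    leads to an RICF sequence that has a solution of the likelihood
    equations as an accumulation point.
  \end{enumerate}
\end{theorem}

\begin{proof}
  If $N\ge m(G)$, then all $S_{C^+,C^+}$ are positive definite for almost
  every $Y$. Thus (i) implies (ii) by Theorem~\ref{thm:converge}, and (ii)
  clearly implies (iii).

  Suppose that $N\ge m(G)$ but $\NN(G)$ is not everywhere identifiable. Then
  Theorem~\ref{thm:diverge} applies to some $G^C$. The data with
  $S_{C^+,C^+}\in\mathcal S$ form a non-empty open set. By
  \S\ref{sec:districts}, for these data $\|B^s\|\to\infty$ from an open set
  of starting values, so (iii) fails.

  Suppose finally that $N<|C^+|$ for a district $C$. Then $f$ is unbounded
  below for almost every $Y$, as shown by \citet{dfkp}; we include the short
  argument. For almost every $Y$ there is a vector $q\in\RR^{C^+}$ without
  zero entries such that $q^tY_{C^+}=0$. For each $k\in C^+\setminus C$ pick
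  a child $l\in C$ and put $\beta_{lk}=-q_k/q_l$. With all other path
  coefficients zero, $q_C^t\veps_C=0$. Let $L$ be the Laplacian of the
  bi-directed graph on $C$, and take
  \[
    \Omega_{C,C}=\diag(q_C)^{-1}L\diag(q_C)^{-1}+tI.
  \]
  The first summand is positive semidefinite with kernel $\RR q_C$. As
  $t\downarrow0$, the trace term in $f$ stays bounded and
  $\log\det\Omega_{C,C}\to-\infty$.

  The critical set of $f$ is semi-algebraic, since $\nabla f$ is rational.
  It is thus a finite union of connected smooth manifolds, on each of which
  $f$ is constant. The starting values at which $f$ is smaller than all of
  its finitely many critical values form a non-empty open set. From these,
  RICF cannot accumulate at a critical point, and again (iii) fails.
\end{proof}

\section{Behavior of the Fitted Covariance Matrices}
\label{sec:covariance}

In this section, vertices are updated in the order in which they are listed.
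We first return to the diagram $G_4$ in \eqref{eq:G4}, for which divergence
can occur for almost all data.

\begin{proposition}
  \label{prop:four}
  Almost every positive definite $S$ lies in $\PP(G_4)$ and has the
  following property. For a non-empty open set of starting values,
  $\beta^s_{z3}/s$ has a finite non-zero limit and $\Sigma^s$ converges to a
  positive definite matrix outside $\PP(G_4)$.
\end{proposition}

Here the parameters diverge and the covariance matrices converge, as in the
simulations of \citet{der}. The proof in \S\ref{sec:proof-four} shows,
however, that in cycle $s$ the first three updates displace the conditional
distribution of $Y_z$ by an amount of order $1/s$, which the last update
undoes. These displacements are not summable. Vertices that are updated in
between are exposed to them and can accumulate their effect.

To exploit this, let $G_{10}$ be the BAP with vertices $1,\dots,9,z$ that
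has the edges in \eqref{eq:G4} and, in addition,
\[
  4\leftrightarrow7,\qquad 5\leftrightarrow6,\qquad
  j\leftrightarrow8,\ \ j\leftrightarrow9\quad(4\le j\le7),\qquad
  j\leftrightarrow z\quad(4\le j\le9).
\]

\begin{theorem}
  \label{thm:circle}
  For $G_{10}$ there are a positive definite matrix $S$ and a non-empty open
  set of starting values such that all regressions in RICF have full rank
  and $(\Sigma^s)$ does not converge. Its accumulation points form a simple
  closed curve in $\PP(V)$.
\end{theorem}

The proof is given in \S\ref{sec:proof-circle}.

\section{Discussion}
\label{sec:discussion}

Together with the criterion of \citet{dfs}, Theorem~\ref{thm:main} allows
one to decide from the diagram and the sample size whether RICF converges
almost surely. In a search over diagrams, the arid ones form the largest
class of BAPs with this guarantee. For the others,
Theorem~\ref{thm:diverge} shows that diverging estimates do not prove that
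the MLE fails to exist, and that the limiting likelihood need not be even
locally maximal.

Our results have some limits. The limit in Theorem~\ref{thm:converge} solves
the likelihood equations but need not be the MLE. We do not claim that the
bad starting values in Theorem~\ref{thm:diverge} include any particular
default choice. We also do not know whether such starting values exist for
almost all data in every model that is not everywhere identifiable, as they
do for $G_4$. Finally, the matrix $S$ in Theorem~\ref{thm:circle} has a
block with a rotational symmetry. It remains open whether the fitted
covariance matrices converge for every BAP and almost every $S$.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:wall}}
\label{sec:proof-wall}

Let $z$ be the first vertex for which $M_z$ loses rank at some parameter. We
construct a wall chart for $G_{[z]}$ by blowing up the set of pairs of a
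parameter and a kernel vector of $M_z$. The first two steps locate a point
at which the equations of this set are well behaved. The last step adds the
vertices after $z$.

\paragraph{Step 1: Choice of a base point.}
Write $\theta'=(B,\Omega)\in\Theta(G_{[z-1]})$. For
$\alpha\in\RR^{\pa(z)}$, extended by zeros to $[z-1]$, put
\[
  c=(I-B)^{-t}\alpha,\qquad
  F(\theta',\alpha)=M_z(\theta')\alpha=(\Omega c)_{\ns(z)}.
\]
There is a $\theta'$ at which $M_z$ has a kernel of dimension exactly one.
To see this, start where $M_z$ loses rank, and add a large number $t$ to the
entries $\omega_{jj}$, $j\in\pa(z)$, one after another. Each addition
changes one row of $M_z$, and so changes the rank by at most one. In the
end, $t$ times the unit triangular matrix $[(I-B)^{-t}]_{\pa(z),\pa(z)}$ has
been added to the rows $\pa(z)$, and the rank is full.

Among all pairs $(\theta',\alpha)$ with $\alpha\ne0$ and
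$\ker M_z(\theta')=\RR\alpha$, choose as base point one for which the
support $A$ of $c$ has the largest cardinality. For $k_0=\max A$ we have
$\alpha_{k_0}=c_{k_0}\neq0$ there. We rescale, and work from now on near the
base point in the manifold $\mathcal M$ of pairs $(\theta',\alpha)$ with
$\alpha_{k_0}=1$.

\paragraph{Step 2: The equations near the base point.}
Let $\bar A=[z-1]\setminus A$, and let $D$ be the set of vertices in
$\bar A$ with a child in $A\cup\{z\}$. Let $J_1$ be the set of vertices in
$\ns(z)$ that lie in $A$ or have a spouse in $A$, and let
$J_2=\ns(z)\setminus J_1$. For $k\in\bar A$ put
\[
  t_k=\alpha_k+\sum_{l\in A}\beta_{lk}c_l.
\]
This function is identically zero unless $k\in D$. From $c=\alpha+B^tc$ and
$\Omega_{J_2,A}=0$ we obtain
\begin{equation}
  \label{eq:outside}
  c_{\bar A}=(I-B_{\bar A,\bar A})^{-t}(t_k)_{k\in\bar A},\qquad
  F_{J_2}=\Lambda t_D,
\end{equation}
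where the matrix $\Lambda$ depends only on $B_{\bar A,\bar A}$ and
$\Omega_{\bar A,\bar A}$. The map $\zeta=(t_D,F_{J_1})$ vanishes at the base
point. It has $n=|D|+|J_1|$ components. As $G$ is bow-free, each parent of
$z$ lies in $A\cap J_1$ or in $D$, and so
\begin{equation}
  \label{eq:count}
  n\ge|\pa(z)|.
\end{equation}

To each component of $\zeta$ we assign a coordinate of $\mathcal M$, called
its control:
\begin{itemize}
\item to $t_k$, the coordinate $\alpha_k$ if $k\in\pa(z)$, and otherwise
  $\beta_{lk}$ for one child $l\in A$ of $k$;
\item to $F_j$ with $j\in J_1\setminus A$, the coordinate $\omega_{jl}$ for
  one spouse $l\in A$ of $j$;
\item to $F_j$ with $j\in J_1\cap A$, the coordinate $\omega_{jj}$.
\end{itemize}
The derivative of a component with respect to its own control is $1$ or an
entry of $c_A$, and thus non-zero. The function $t_k$ does not involve
$\Omega$, and it involves the control of another $t_{k'}$ only if $k'>k$. A
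component of the second kind involves no other control of the second or
third kind, and one of the third kind involves no other control of that
kind. Hence the Jacobian of $\zeta$ with respect to the controls is
triangular and invertible. By moving the controls alone, which does not
change $\Lambda$, we can give $\zeta$ any small value.

It follows that $\Lambda$ has full column rank at the base point. Otherwise
we could reach nearby points with $F_{J_1}=0$ and $0\ne t_D\in\ker\Lambda$.
At these points $F=0$, and the kernel of $M_z$ is still one-dimensional. All
entries of $c_A$ are still non-zero, and $c_{\bar A}\ne0$ by
\eqref{eq:outside}. This contradicts the choice of $A$. We conclude that
$\zeta$ can be completed to analytic coordinates $(x,\zeta)$ on
$\mathcal M$, centered at the base point, and that
\begin{equation}
  \label{eq:factor}
  F=L(x,\zeta)\,\zeta
\end{equation}
for an analytic matrix $L$ of full column rank.

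\paragraph{Step 3: A wall chart for $G_{[z]}$.}
The tangent vectors to $\mathcal M$ with $d\theta'=0$ form a space of
dimension $|\pa(z)|-1$. By \eqref{eq:count}, some $\eta_0\in\RR^n$ is not in
the image of this space under $d\zeta$ at the base point. Consider variables
$(x,h,\eta,\xi_{Q_z},\tau)$ near $(0,0,\eta_0,0,1)$. Their number is
$\dim\mathcal M+|Q_z|+2=\dim\Theta(G_{[z]})$. Let $(\theta',\alpha)$ be the
point of $\mathcal M$ with coordinates $(x,h\eta)$. For $h\ne0$, define
$\psi$ to be the parameter that has coordinates
$(\theta',\beta_z,\xi_{Q_z},\tau)$ in the sense of \S\ref{sec:regular}, with
\[
  \beta_z=\alpha/h.
\]
Then $\beta_{zk_0}=1/h$, and $\psi$ has a pole of finite order along $h=0$.
By \eqref{eq:step} and \eqref{eq:factor},
\[
  \xi_{\ns(z)}=F/h=L(x,h\eta)\,\eta.
\]
Thus $(\theta',\xi,\tau)$, and with it $\Phi_{G_{[z]}}\circ\psi$, extends
analytically across $h=0$, with positive definite values.

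We check that the extension is an immersion at the central point. By
minimality of $z$ and Lemma~\ref{lem:inverse}(i), the map
$(\theta',\xi,\tau)\mapsto\Sigma_{[z],[z]}$ is an immersion. So take a
tangent vector with $d\theta'=0$, $d\xi=0$ and $d\tau=0$. Since
$d\zeta=\eta_0\,dh$, the choice of $\eta_0$ forces $dh=0$ and $d\zeta=0$.
Then $M_z\,d\alpha=dF=L\,d\zeta=0$. The kernel of $M_z$ is $\RR\alpha$ and
$d\alpha_{k_0}=0$, so $d\alpha=0$ and hence $dx=0$. Finally
$0=d\xi_{\ns(z)}=L\,d\eta$ gives $d\eta=0$.

On a small ball the extension is therefore an injective immersion. In
particular, $\Phi_{G_{[z]}}$ is an immersion at the values of $\psi$. These
values are regular, because by \eqref{eq:step} a kernel vector of $M_z$
would give a curve with non-zero velocity along which $\Phi_{G_{[z]}}$ is
constant. After a translation of the variables, $\psi$ is a wall chart.

\paragraph{Step 4: Adding a vertex.}
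Let $\psi$ be a wall chart for $G_{[i-1]}$, with extension $\sigma$. Let
$X=X_i\circ\psi$, with $X_i$ from \eqref{eq:X}. Since the image of $\psi$ is
open, some maximal minors of $X$ are not identically zero. Each of these is
an integer power of $h$ times an analytic function that does not vanish
identically on $\{h=0\}$. Let $J$ be a square submatrix for which the
exponent is least. Recenter the chart at a point of $\{h=0\}$ at which the
analytic factor of $\det J$ is non-zero, and shrink it. Then $J$ is
invertible for $h\ne0$. By Cramer's rule, the entries of
$\tilde X=XJ^{-1}$ are, up to sign, maximal minors of $X$ divided by
$\det J$, or zero. They extend analytically across $h=0$. Moreover,
$\tilde X$ contains an identity matrix and so has full column rank.

Introduce new variables $b$ near $0$ and $\tau$ near $1$. Extend $\psi(y)$
by letting $(\beta_i,\Omega_{Q_i,i})$ be the vector $J(y)^{-1}b$ and $\tau$
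the conditional variance of $Y_i$. This parameter is regular and has a pole
of finite order along $h=0$. Its covariance matrix has leading block
$\sigma(y)$, off-diagonal column $\tilde X(y)b$ and conditional variance
$\tau$. These define an injective analytic immersion, also on $\{h=0\}$.
(If $X$ has no columns, only $\tau$ is added.) We obtain a wall chart for
$G_{[i]}$, and induction completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:four}}
\label{sec:proof-four}

\paragraph{Step 1: Coordinates.}
Let $U=\{1,2,3\}$, and let $G'$ be the subgraph of $G_4$ induced by $U$. Its
model is everywhere identifiable by Theorem~\ref{thm:dfs} and has six
parameters $\theta'$. By Lemma~\ref{lem:inverse}, the image of $\Phi_{G'}$
is open and closed in $\PP(U)$, so $\Phi_{G'}$ is an analytic diffeomorphism
onto $\PP(U)$. The matrix $M_z$ is the scalar
\[
  g(\theta')=\Cov(\veps_3,Y_3)=\omega_{33}+\beta_{32}\beta_{21}\omega_{13}.
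\]
It vanishes, with non-zero gradient, at the point $\theta'_*$ given by
\[
  \beta_{21}=\beta_{32}=1,\qquad\omega_{11}=2,\qquad
  \omega_{22}=\omega_{33}=1,\qquad\omega_{13}=-1.
\]

We regard $\Sigma$ and $S$ as inner products on the space of linear forms in
the four variables, and put $\mathcal Y=\spn(Y_1,Y_2,Y_3)$. We describe
$\Sigma$ by $(\theta',w,\tau)$, where $w\in\mathcal Y$ and $\tau$ are the
conditional mean and variance of $Y_z$ given $Y_U$. Let $\hat w$ and
$\hat\tau$ be these quantities for $S$, and let
$\Sigma_*=(\theta'_*,\hat w,\hat\tau)$. We assume
$\Sigma_*(\veps_3,\hat w)\ne0$, which holds for almost every $S$. Then
$h=g(\theta')/\Sigma(\veps_3,w)$ is analytic near $\Sigma_*$. By
\eqref{eq:step}, every $\Sigma$ with $g\ne0$ lies in $\PP(G_4)$ and has a
regular parameter. In particular, almost every $S$ lies in $\PP(G_4)$. Near
$\Sigma_*$, the matrices with $g=0$ lie outside $\PP(G_4)$, and the others
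have $\beta_{z3}=1/h$.

\paragraph{Step 2: Extension of the updates to $h=0$.}
Let $\mathcal H_i=\spn(\veps_j:j\ne i)$, and let
$\mathcal W_i\subseteq\mathcal H_i$ be the span of the regressors in the
update of $i$. The pseudo-variables are the basis of $\mathcal H_i$ that is
$\Sigma$-dual to $(\veps_j)_{j\ne i}$. The current residual $Y_i-xD_i$ spans
the $\Sigma$-orthogonal complement of $\mathcal H_i$. The update can thus be
described as follows. Take any $r\neq0$ in this complement, and subtract its
$S$-orthogonal projection on $\mathcal W_i$ to obtain $r^+$. The new inner
product agrees with $\Sigma$ on $\mathcal H_i$, makes $r^+$ orthogonal to
$\mathcal H_i$, and gives $r^+$ the variance $S(r^+,r^+)$.

This description is unchanged if we replace $\veps_z$ by its multiple
$hY_z-Y_3$, which is analytic in $\Sigma$. At $\Sigma_*$ we have
$Y_3=\veps_1+\veps_2+\veps_3$. So for $i\in U$ the three generators of
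$\mathcal H_i$ form a basis of $\mathcal Y$ there, and
\[
  \mathcal W_1=\spn(\veps_1,\veps_3),\qquad
  \mathcal W_2=\spn(Y_1,\veps_2),\qquad
  \mathcal W_3=\spn(Y_2,\veps_3).
\]
Each of these spaces has the full dimension two. Hence the first three
updates extend to a neighborhood of $\Sigma_*$, analytically in
$(\Sigma,S)$. They fix every nearby $(\theta',\hat w,\hat\tau)$ with $g=0$,
because there $\mathcal H_i=\mathcal Y$ and we can take $r=Y_z-\hat w$.

It follows that these three updates take $(\theta',\hat w,\hat\tau)$ to a
matrix of the form
\begin{equation}
  \label{eq:kick}
  \Sigma^+=\big(\theta'^{+},\ \hat w+g\,u(\theta'),\
  \hat\tau+g\,t(\theta')\big),\qquad g=g(\theta'),
\end{equation}
with $u$ and $t$ analytic. Each update changes $\Sigma$ by $O(g)$. The
change vanishes on $\mathcal H_i\times\mathcal H_i$, and $\mathcal H_i$ is
within $O(g)$ of $\mathcal Y$. Therefore
\begin{equation}
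  \label{eq:slow}
  \theta'^{+}=\theta'+O(g^2).
\end{equation}
The three updates do not change $h=1/\beta_{z3}$. From the definition of $h$
and \eqref{eq:slow} we obtain
\begin{equation}
  \label{eq:g}
  g(\theta'^{+})=g\,\{1+c(\theta')g\},\qquad
  c(\theta'_*)=\frac{\Sigma_*(\veps_3,u_*)}{\Sigma_*(\veps_3,\hat w)},
\end{equation}
where $c$ is analytic and $u_*=u(\theta'_*)$. For small $g\ne0$, the update
of $z$ has $\mathcal W_z=\mathcal Y$ by Lemma~\ref{lem:update}(ii). The
cycle thus ends at $(\theta'^{+},\hat w,\hat\tau)$.

\paragraph{Step 3: The coefficient $c(\theta'_*)$ is non-zero for almost
every $S$.}
Fix $\hat w$ and $\hat\tau$. Then $u_*$ is an analytic function of
$S_{U,U}\in\PP(U)$, and by Fubini's theorem it suffices to show that
$\Sigma_*(\veps_3,u_*)$ is not identically zero. Let $\Delta$ be the
restriction of $S-\Sigma_*$ to $\mathcal Y$. No update moves the matrix
$\Sigma=S$. So $u(\theta')=0$ if $S_{U,U}=\Phi_{G'}(\theta')$ and $g\ne0$,
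and by continuity $u_*=0$ if $\Delta=0$.

The residual produced by the third update can be scaled to
\[
  r^+=Y_z-\hat w-g\,u+g\,y,
\]
where $y\in\mathcal Y$ is analytic in $(\theta',S)$. Let $y_*$ be its value
at $\theta'_*$. Dividing the equation $\Sigma^+(r^+,hY_z-Y_3)=0$ by $g$ and
letting $\theta'\to\theta'_*$ gives
$\Sigma_*(y_*,Y_3)=\hat\tau/\Sigma_*(\veps_3,\hat w)$. Hence $y_*\ne0$.

The linear functional $(S-\Sigma^+)(r^+,\cdot)$ is zero when $g=0$, so its
quotient by $g$ is analytic. This quotient vanishes on $\mathcal W_3$, as
$r^+$ is orthogonal to $\mathcal W_3$ under both $S$ and $\Sigma^+$. On
$\mathcal Y$ it equals $-S(u,\cdot)+(S-\Sigma^+)(y,\cdot)$. At $\theta'_*$
we have $\veps_3\in\mathcal W_3$, and so
$S(u_*,\veps_3)=\Delta(y_*,\veps_3)$. Equivalently,
\[
  \Sigma_*(u_*,\veps_3)=\Delta(y_*-u_*,\veps_3).
\]
As $\Delta\to0$, the vector $y_*-u_*$ has a limit $y_0\ne0$. Choose a
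symmetric form $\Delta_0$ with $\Delta_0(y_0,\veps_3)\ne0$. The right-hand
side is then non-zero for small non-zero multiples $\Delta$ of $\Delta_0$.

\paragraph{Step 4: Iteration.}
Suppose $c(\theta'_*)\ne0$. Start at $(\theta'^0,\hat w,\hat\tau)$ with
$\theta'^0$ close to $\theta'_*$ and $c(\theta'_*)g(\theta'^0)<0$, and write
$g_s=g(\theta'^s)$. While $\theta'^s$ is in a fixed small neighborhood of
$\theta'_*$, equation \eqref{eq:g} shows that $g_s$ keeps its sign and that
$|g_s|-|g_{s+1}|\ge c_0g_s^2$ for a constant $c_0>0$. By \eqref{eq:slow},
the total distance traveled by $\theta'^s$ is then $O(|g_0|)$. So the
sequence stays in the neighborhood and converges to a point $\theta'^\infty$
with $g=0$. Moreover, $1/g_{s+1}-1/g_s\to-c(\theta'^\infty)$, which gives
\begin{equation}
  \label{eq:harmonic}
  s\,g_s\longrightarrow-1/c(\theta'^\infty)\ne0.
\end{equation}
This proves the claims for these starting values. The first cycle depends
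continuously on a regular starting value and ends with
$(w,\tau)=(\hat w,\hat\tau)$. The claims therefore hold for all nearby
starting values in $\Theta(G_4)$ as well. \qed

\subsection{Proof of Theorem~\ref{thm:circle}}
\label{sec:proof-circle}

\paragraph{Step 1: The data and a reduction.}
We keep the notation of \S\ref{sec:proof-four} and put $R=\{4,\dots,9\}$. In
$\NN(G_{10})$, the vectors $Y_U$ and $Y_R$ are independent, and $Y_R$ has
covariance matrix $T=\Omega_{R,R}$. A parameter is regular if and only if
$g\ne0$. We describe $\Sigma$ by $(\theta',T,w,\tau)$, where $w=(w_U,w_R)$
and $\tau$ are the coefficients and the residual variance in the regression
of $Y_z$ on all other variables. With $f_R=f_{S_{R,R}}$,
\begin{equation}
  \label{eq:split}
  f=f_{S_{U,U}}(\Phi_{G'}(\theta'))+f_R(T)+\log\tau
  +\frac{\hat\tau+(w-\hat w)^tS_{-z,-z}(w-\hat w)}{\tau}.
\end{equation}
We also have
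\begin{equation}
  \label{eq:omega}
  \Omega_{R,z}=Tw_R,\qquad
  \omega_{zz}=\tau+w_R^tTw_R+\Omega_{z,U}(\Omega_{U,U})^{-1}\Omega_{U,z}.
\end{equation}

Choose $S_{U,U}$, $\hat w_U$ and $\hat\tau=1$ such that $c(\theta'_*)\ne0$
in \eqref{eq:g}. Then $u_*$, viewed as a vector in $\RR^U$, is non-zero. Let
$\Pi$ be the permutation matrix on $R$ that exchanges $4$ with $5$, $6$ with
$7$, and $8$ with $9$. For $x>0$ define $\alpha>1$ by
$x^2=\alpha(\alpha-1)$, and let $\rho=3\alpha/2-1$. With unit vectors
$e_j\in\RR^R$, set
\[
  S_{R,R}=I-\rho\Pi,\qquad
  S_{R,U}=\kappa\,(e_4+e_6)\,u_*^t/\|u_*\|^2,\qquad
  \hat w_R=\eta\,(e_4+e_6).
\]
We take the positive numbers $x$, $\kappa$ and $\eta$ sufficiently small, in
this order. Then $S_{-z,-z}$ is positive definite, and together with
$(\hat w,\hat\tau)$ it determines a positive definite $S$.

Consider a cycle that begins with $(w,\tau)=(\hat w,1)$. By
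\eqref{eq:split} and \eqref{eq:omega}, the first three updates leave $T$ and
$w_R$ fixed and act on $(\theta',w_U,\tau)$ as in \eqref{eq:kick}. The next
six leave $\theta'$ and $w_U$ fixed. They are the updates of the vertices in
$R$ for the bi-directed graph induced by $R\cup\{z\}$, with data $Y_R$ and
$Y_z-w_U^tY_U$. The last update restores $(w,\tau)=(\hat w,1)$. Hence
$\theta'^s$ evolves as in \S\ref{sec:proof-four}, and
\begin{equation}
  \label{eq:driven}
  T^{s+1}=\Psi\big(T^s,\,g_s\,\delta(\theta'^s)\big),\qquad\delta=(u,t).
\end{equation}
Here $\Psi(T,\cdot)$ is the value of $T$ after the six middle updates, as a
function of the displacement $(w_U-\hat w_U,\tau-1)$ with which they begin.
The map $\Psi$ is analytic in its arguments and in $\eta$.

\paragraph{Step 2: A closed curve of minima of $f_R$.}
Let $\EE$ be the space of symmetric $R\times R$ matrices with the zero
pattern required of $T$. Let $A(\varphi)\in\EE$ have entries $\cos\varphi$
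between $\{4,5\}$ and $\{8,9\}$, entries $\sin\varphi$ between $\{6,7\}$ and
$\{8,9\}$, and zeros elsewhere. Let $\Gamma(0)$ be block-diagonal, with
block $\alpha I+xA(0)$ on $\{4,5,8,9\}$ and block $I$ on $\{6,7\}$. Rotating
the pairs of variables $(4,7)$ and $(5,6)$ by the same angle $\varphi$
preserves $\EE$ and $S_{R,R}$. It carries $\Gamma(0)$ along a simple closed
curve
\[
  \Gamma(\varphi)=I+xA(\varphi)+O(x^2)
\]
on which $f_R$ is constant.

On the block $\{4,5,8,9\}$, the matrix $A=A(0)$ satisfies $\Pi A=A\Pi=A$ and
$A^2=2(I+\Pi)$. This gives
$I-\rho\Pi=\Gamma(0)-\Gamma(0)\Pi\Gamma(0)/(2\alpha)$ on that block. Write
$K=\Gamma(\varphi)^{-1}$. For $\varphi=0$, the matrix $KS_{R,R}K-K$ thus has
the two blocks $-\Pi/(2\alpha)$ and $-\rho\Pi$, and is orthogonal to $\EE$.
So $\Gamma$ consists of critical points of $f_R$ on $\EE$. We also note that
\begin{equation}
  \label{eq:KSK}
  K=I-xA(\varphi)+O(x^2),\qquad
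  KS_{R,R}K=I-\tfrac12\Pi-xA(\varphi)+O(x^2).
\end{equation}

Let $H$ be the Hessian of $f_R$ on $\EE$ at $\Gamma(\varphi)$. We claim that
for small $x>0$ it is positive semidefinite with kernel
$\RR\Gamma'(\varphi)$. At $x=0$,
\begin{equation}
  \label{eq:H0}
  H(E,E)=\tr\{E(I-\Pi)E\}=\tfrac12\|(I-\Pi)E\|^2
\end{equation}
in the Frobenius norm, and the kernel in $\EE$ is spanned by $A(0)$ and
$A(\pi/2)$. For $x>0$ it suffices to take $\varphi=0$. Changing the signs of
variables $6$ and $7$ splits $\EE$ into $H$-orthogonal odd and even parts.
On the odd part, \eqref{eq:H0} has the kernel $\RR A(\pi/2)$. For small $x$,
all eigenvalues of $H$ on this part but one are therefore positive, and the
remaining one is zero, with eigenvector $\Gamma'(0)$.

The even matrices are block-diagonal. On them $f_R$ is a sum over the two
blocks, and the term for $\{4,5,8,9\}$ is invariant under the symmetries of
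the four-cycle on these vertices. Hence the plane of matrices $aI+x'A(0)$ on
this block is $H$-orthogonal to its Frobenius complement in the even part.
On that complement \eqref{eq:H0} is positive definite, and so is $H$ for
small $x$. On the plane, $a$ and $b=(a^2-4x'^2)/a$ are coordinates where
$x'>0$, and up to a constant
\[
  f_R=\log b+2(1-\rho)/b+3\log a+2(1+\rho)/a.
\]
The critical point of this function is a nondegenerate minimum. The claim
follows.

\paragraph{Step 3: Linearization of the six updates.}
For $j\in R$ let $\EE_j\subset\EE$ consist of the matrices $e_jv^t+ve_j^t$
with $v$ supported on $j$ and its spouses in $R$. These spaces span $\EE$,
and $H$ is positive definite on each of them, also for $x=0$.

The point $(T,w,\tau)=(\Gamma(\varphi),\hat w,1)$ is a critical point of
\eqref{eq:split} for fixed $\theta'$, so
$\Psi(\Gamma(\varphi),0)=\Gamma(\varphi)$. In terms of the deviations
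$(E,\bar w,\bar\tau)$ from this point, the quadratic part of
\eqref{eq:split} is
\[
  \tfrac12H(E,E)+\bar w^tS_{-z,-z}\bar w+\tfrac12\bar\tau^2.
\]
By the implicit function theorem, the linearized update of $j$ minimizes
this form along the directions in which the update is free to move. By
\eqref{eq:omega}, these directions are
\[
  dE=e_jv^t+ve_j^t\in\EE_j,\qquad
  dw_R=K(\lambda e_j-\hat w_jv),\qquad d\tau=-2\hat w_j\lambda,
  \qquad\lambda\in\RR.
\]
With $q=K(S_{-z,-z}\bar w)_R$, the deviations after the update thus satisfy
\begin{equation}
  \label{eq:normal}
  q_j=\hat w_j\bar\tau,\qquad
  H(E,e_jv^t+ve_j^t)=2\hat w_j\,q^tv\quad\text{for all admissible }v.
\end{equation}

Let $L_\eta$ and $N_\eta$ be the derivatives of $\Psi$ at
$(\Gamma(\varphi),0)$ with respect to its first and second argument. For
$\eta=0$, the map $L_0$ successively minimizes $H(E,E)$ along
$\EE_4,\dots,\EE_9$. It strictly lowers $H(E,E)$ unless $E\in\ker H$. Every
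$L_\eta$ fixes $\Gamma'$. By compactness, for small $\eta$ the map induced
by $L_\eta$ on $\EE/\RR\Gamma'$ has $H$-norm less than one, uniformly in
$\varphi$. There is then a unique linear functional
$\mu_{\eta,\varphi}$ with
\[
  \mu_{\eta,\varphi}L_\eta=\mu_{\eta,\varphi},\qquad
  \mu_{\eta,\varphi}(\Gamma'(\varphi))=1,
\]
and it depends smoothly on $(\eta,\varphi)$.

Next we follow the displacement $\delta_*=\delta(\theta'_*)$ through the
linearized updates, starting with $E=0$ and $\bar w_R=0$. For $\eta=0$, the
matrix $E$ remains zero. The vector $q$ starts as $\kappa K(e_4+e_6)$, and
update $j$ subtracts the multiple of $KS_{R,R}Ke_j$ that makes $q_j=0$. Let
$\kappa q^{(j)}$ be the result. By \eqref{eq:KSK}, up to errors $O(x^2)$,
\begin{equation}
  \label{eq:q}
  \begin{aligned}
    q^{(4)}&=\tfrac12e_5+e_6-x\sin\varphi\,(e_8+e_9),\\
    q^{(5)}&=\tfrac14e_4+e_6+x(\tfrac12\cos\varphi-\sin\varphi)(e_8+e_9),\\
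    q^{(6)}&=\tfrac14e_4+\tfrac12e_7+\tfrac12x\cos\varphi\,(e_8+e_9).
  \end{aligned}
\end{equation}
For general $\eta$, write the value of $E$ after update $j$ as
$\eta E^{(j)}+O(\eta^2)$, with $E^{(3)}=0$. Then
$E^{(j)}-E^{(j-1)}\in\EE_j$, and \eqref{eq:normal} gives
\begin{equation}
  \label{eq:force}
  H(E^{(j)},e_jv^t+ve_j^t)=
  \begin{cases}
    2\kappa\,v^tq^{(j)}&\text{if }j\in\{4,6\},\\
    0&\text{otherwise.}
  \end{cases}
\end{equation}
In this notation, $N_\eta\delta_*=\eta E^{(9)}+O(\eta^2)$.

\paragraph{Step 4: The drift along the curve.}
We show that $\mu_{0,\varphi}(E^{(9)})>0$ for all $\varphi$. Given
$\gamma\in\EE$, consider the following square linear system for matrices
$n_j\in\EE_j$ and a linear functional $\mu$ on $\EE$:
\begin{equation}
  \label{eq:adjoint}
  \sum_{j\in R}n_j=\gamma,\qquad
  H\Big(\,\cdot\,,\sum_{l\ge j}n_l\Big)=\mu\ \text{ on }\EE_j\quad(j\in R).
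\end{equation}
Any solution satisfies $2\mu(\gamma)=H(\gamma,\gamma)+\sum_jH(n_j,n_j)$. For
$\gamma=0$ this forces all $n_j=0$ and then $\mu=0$. So \eqref{eq:adjoint}
has a unique solution, which depends smoothly on $(H,\gamma)$, also at
$x=0$. Take $\gamma=\Gamma'(\varphi)/x=A'(\varphi)+O(x)$. Then
$\mu(\gamma)>0$. Since $\gamma\in\ker H$, summation by parts gives
\begin{equation}
  \label{eq:parts}
  \sum_{j\in R}H(F^{(j)},n_j)=\mu(F^{(9)}-F^{(3)})
\end{equation}
for any $F^{(3)},\dots,F^{(9)}\in\EE$ with $F^{(j)}-F^{(j-1)}\in\EE_j$.
Applied to the steps of $L_0$, this shows that $\mu L_0=\mu$. Hence $\mu$ is
a positive multiple of $\mu_{0,\varphi}$.

We solve \eqref{eq:adjoint} at $x=0$. In \eqref{eq:H0}, the entries
$(y_1,y_2,y_3,y_4)=(E_{48},E_{49},E_{58},E_{59})$ decouple from all others
and contribute
\[
  (y_1-y_2)^2+(y_1-y_3)^2+(y_2-y_4)^2+(y_3-y_4)^2.
\]
For $\gamma=A(0)$, that is, $y=(1,1,1,1)$, substitution shows that the
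solution involves these entries only and is
\[
  n_4=(\tfrac12,\tfrac34,0,0),\quad n_5=(0,0,\tfrac14,\tfrac12),\quad
  n_8=(\tfrac12,0,\tfrac34,0),\quad n_9=(0,\tfrac14,0,\tfrac12),
\]
with $n_6=n_7=0$ and $\mu=y_3/2+3y_4/4$. For $\gamma=A(\pi/2)$, the vertices
$6,7$ take the places of $4,5$. Now
$A'(\varphi)=-\sin\varphi\,A(0)+\cos\varphi\,A(\pi/2)$. Writing
$n_j=e_jv_j^t+v_je_j^t$, we find for $\gamma=\Gamma'(\varphi)/x$ that
\[
  v_4=-\sin\varphi\,(\tfrac12e_8+\tfrac34e_9)+O(x),\qquad
  v_6=\cos\varphi\,(\tfrac12e_8+\tfrac34e_9)+O(x).
\]
The vector $v_4$ is supported on $\{4,7,8,9\}$ and $v_6$ on $\{5,6,8,9\}$.
The terms of order one in \eqref{eq:q} therefore drop out of $v_4^tq^{(4)}$
and $v_6^tq^{(6)}$. From \eqref{eq:force} and \eqref{eq:parts},
\[
  \mu(E^{(9)})=2\kappa\big(v_4^tq^{(4)}+v_6^tq^{(6)}\big)
  =\tfrac52\kappa\big\{x(\sin^2\varphi+\tfrac12\cos^2\varphi)+O(x^2)\big\},
\]
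uniformly in $\varphi$. This is positive for small $x$. With $x$ and
$\kappa$ fixed, we can thus fix a small $\eta>0$ and find $c_1>0$ such that
\begin{equation}
  \label{eq:drift}
  \mu_{\eta,\varphi}\big(N_\eta\,\delta(\theta')\big)\ge c_1
  \qquad\text{for all $\varphi$ and all $\theta'$ near $\theta'_*$.}
\end{equation}

\paragraph{Step 5: Iteration.}
By the implicit function theorem, every $T$ near the curve can be written as
$T=\Gamma(\varphi)+E$ with $E$ small and $\mu_{\eta,\varphi}(E)=0$. The
phase $\varphi=\varphi(T)\in\RR/2\pi\mathbb Z$ is smooth, and its
differential at $\Gamma(\varphi)$ is $\mu_{\eta,\varphi}$. Put
$D(T)=\{f_R(T)-f_R(\Gamma(0))\}^{1/2}$. By Step 2,
\[
  D(T)^2=\tfrac12H(E,E)+O(\|E\|^3),
\]
and $D(T)$ is comparable to $\|E\|$. As $\nabla f_R=O(\|E\|)$, the function
$D$ is Lipschitz near the curve. The contraction property of $L_\eta$ gives
$D(\Psi(T,0))\le\vartheta D(T)$ there, for some $\vartheta<1$. By
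\eqref{eq:driven},
\[
  D(T^{s+1})\le\vartheta D(T^s)+c_2|g_s|.
\]

Start with $\theta'^0$ as in Step 4 of \S\ref{sec:proof-four} and
sufficiently close to $\theta'_*$, with $T^0$ sufficiently close to the
curve, and with $(w,\tau)=(\hat w,1)$. Then $g$ never vanishes, also within
cycles, so all regressions have full rank. The matrices $T^s$ stay near the
curve, and $D(T^s)=O(1/s)$ by \eqref{eq:harmonic}. Let $\varphi_s\in\RR$ be
the phases of the $T^s$, lifted so that their increments are small. Since
$\mu_{\eta,\varphi}(L_\eta E)=\mu_{\eta,\varphi}(E)=0$, Taylor expansion of
\eqref{eq:driven} yields
\[
  \varphi_{s+1}-\varphi_s
  =g_s\,\mu_{\eta,\varphi_s}\big(N_\eta\,\delta(\theta'^s)\big)+O(s^{-2}).
\]
By \eqref{eq:harmonic} and \eqref{eq:drift}, the increments tend to zero,
while $\varphi_s$ tends to $+\infty$ or to $-\infty$. The accumulation
points of $(\Sigma^s)$ are therefore exactly the matrices
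$(\theta'^\infty,\Gamma(\varphi),\hat w,1)$, $0\le\varphi<2\pi$. As at the
end of \S\ref{sec:proof-four}, continuity of the first cycle extends the
conclusion to an open set of starting values. \qed

{\small
\setlength\bibsep{0pt}
}

\end{document}
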